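# Limits of Finalizing Tentative Matches in Random Resident-Minimal Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a market with $n$ residents and $m$ hospitals of quota $n/m$, where $4\le m\le n^{1/100}$ and all true preference lists are independent and uniformly random. Hospitals submit complete lists. Each resident submits a first choice and adds an entry only when the deferred acceptance algorithm needs it, so the submitted instance is *resident-minimal* in the sense of Tamaki. A tentative match is *finalizable* if no completion of the lists rejects it. We determine asymptotically how many matches are finalizable. The results hold with high probability, simultaneously for all such instances that leave at least one resident unmatched.

We first locate a threshold at $\log_2\ln n$ hospitals. The finalizable fraction tends to 1 if $m-\log_2\ln n\to-\infty$ and to 0 if $m-\log_2\ln n\to+\infty$, and we identify the limit curve in between. For fixed $m$, a single unmatched resident leaves $n^{1-2^{2-m}}$ matches non-finalizable, up to a polylogarithmic factor.

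We then show that Tamaki's sufficient condition finds $(1+o(1))n/(m-1)$ matches. Consequently, on these instances no sufficient condition, however costly, improves on it by a factor larger than $(1+o(1))\log_2\ln n$. We also give a polynomial-time condition that attains this factor when $m$ is slightly below the threshold.

## 1 Introduction

Ranking many hospitals is expensive, so a clearinghouse may prefer to collect the residents' lists a few entries at a time. It can run the deferred acceptance (DA) algorithm [5] on the entries received so far and release the residents whose matches can no longer change. Tamaki [9] formalized this idea. For a truncated instance $I$, he calls a tentative match *finalizable* if it belongs to the resident-optimal stable matching of every completion of $I$.

He singled out the *resident-minimal* instances, in which DA uses every entry of every resident's list. These arise when the clearinghouse asks for an entry only at the moment it is needed. He proved that deciding finalizability is coNP-complete even for these instances. He also gave a polynomial-time sufficient condition, membership in a *safe set*, which finalized about 90% of the tentative matches in his simulations.

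These results leave open how much a better condition could gain, and whether a typical resident-minimal instance has many finalizable matches at all. We answer both questions for balanced, uniformly random markets with large quotas.

There are $m$ hospitals of quota $q$ and $n=mq$ residents, with $4\le m\le n^{1/100}$. In the true instance $J$, all lists are complete, independent and uniformly random. We write $L=\log_2\ln n$.

**Definition 1.** A *stage* is a resident-minimal truncation of $J$ in which the hospitals' lists are complete and the residents' lists are non-empty. For a hospital $h$, let $u_h$ be the number of seats that DA leaves vacant at hospitals other than $h$. We call $h$ *exposed* if $u_h\ge1$.

Starting from the first choices and requesting one entry at a time, the clearinghouse passes through stages in which the number of unmatched residents falls to zero, by at most one per step. While this number is positive, all hospitals but at most one are exposed. Matches at a hospital that is not exposed are finalizable. The following results hold with high probability for all stages at once.

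Our main result (Theorem 1) is that an exposed hospital $h$ has

$$(1+o(1))\,\Phi\bigl(m-\log_2\ln(n/u_h)\bigr)\,q$$

finalizable matches. The function $\Phi$ is defined by an explicit recursion. It decreases continuously from 1 to 0, and $\Phi(t)\sim1/t$ as $t\to\infty$. Thus, if $m-L\to\infty$, almost nothing can be finalized until the last resident has been placed.

For fixed $m$ we obtain the exact exponent (Theorem 2). With $u\ge1$ unmatched residents, $n(u/n)^{2^{2-m}}$ matches are non-finalizable, up to a polylogarithmic factor. For $u=1$ this is $n^{3/4}$ with four hospitals, $n^{7/8}$ with five, and $n^{255/256}$ with ten.

Here is an informal explanation for $m=4$ and $u=1$. Let the vacancy be at $h_4$, and complete every list in the order $h_1,h_2,h_3,h_4$. The rejection chain then alternates mostly between $h_1$ and $h_2$. After $\varepsilon q$ steps, these hospitals turn away a fraction of order $\varepsilon$ of their new applicants. Hence $h_3$ has been visited about $\varepsilon^2q$ times and turns away a fraction of order $\varepsilon^2$. The chain reaches $h_4$ only when $\varepsilon^4q$ is about 1. Each additional hospital doubles this exponent. We prove that no other way of completing the lists does substantially more damage.

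We next show that, as long as some resident is unmatched, the maximal safe set has $(1+o(1))q/(m-1)$ matches at each hospital (Theorem 3). It follows that no sufficient condition gains more than a factor $(1+o(1))L$ on these stages (Corollary 1). This bound is attained in polynomial time: for $m\le L-2\log_2L$, a counting test finalizes $n-o(n)$ matches (Theorem 4).

**Applications.** Tamaki suggests estimating the finalizable set of a general instance by that of its resident-minimal truncation. This estimate can lose almost everything. Take a stage with an unmatched resident, and let $m-L\to\infty$. Only $o(n)$ matches are finalizable. If the residents held by their first choices also disclose their second choices, DA makes no further move, yet $n-o(n)$ matches become finalizable (Proposition 3).

He also suggests replacing safe sets by exact computation. On the same stages, when $m/L\to\infty$, this gains only a factor $1+o(1)$ at each exposed hospital (Corollary 1). These statements are asymptotic and concern independent lists. They do not conflict with the simulations in [9], where interviews align the preferences of the two sides.

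**Related work.** The closest work is [9], from which we take the notions of finalizability, resident-minimality and safety. Rastegari et al. [8] prove coNP-completeness of the corresponding question for partial orders. Haeringer and Iehlé [6] identify matches that can be ruled out from the preferences of one side, and measure their frequency in data. We know of no published asymptotic analysis of resident-minimal instances or safe sets.

Ashlagi, Kanoria and Leshno [1] show that one additional agent changes a random one-to-one market drastically. Here the market stays balanced, and the effect comes from the undisclosed parts of the lists.

Several of our tools are borrowed. Describing stable matchings by cutoffs is standard; see Azevedo and Leshno [3]. That DA in a balanced market stops when the last seat is claimed underlies Wilson's analysis [10]. Repeated squaring produces a $\log\log n$ term in the balanced allocations of Azar et al. [2], although the process there is different. Lemma 2 adapts the classical passage from partial products to partial sums in majorization theory [7].

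Section 2 introduces cutoffs, and Section 3 analyzes the recursion that defines $\Phi$. In Section 4 we count finalizable matches, and in Section 5 we compare sufficient conditions. Section 6 lists open questions.

## 2 Preliminaries

Every instance below has a set $R$ of $n=mq$ residents and a set $H$ of $m$ hospitals, each with quota $q$ and a complete list. An *extension* appends entries to residents' lists. A *completion* is an extension in which all lists are complete.

In DA, a resident who is not held and has an unused entry proposes to the first such entry. A hospital with $q+1$ residents immediately rejects the one it ranks lowest. The matches held at the end are the *tentative matches*. The sets of proposals and rejections do not depend on the order of execution [9, Section 2]. Hence a run on $I$ can be continued to a run on any extension of $I$.

We represent the list of $h$ by distinct *scores* $x_{r,h}\in(0,1)$, higher being better. For $c\in[0,1]^H$, resident $r$ *passes* at $h$ if $x_{r,h}>c_h$, and *fails* there otherwise. For a complete instance $K$, the *cutoff* $c_h(K)$ is the highest score that $h$ rejects, or 0 if $h$ rejects nobody. We put

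$$a_h(I)=\max\{c_h(K)\mid K\text{ is a completion of }I\}.$$

**Proposition 1.** *Let $K$ be a complete instance and $I$ any instance.*

1. *In $K$, every hospital receives $q$ residents. Each resident is matched to the first hospital on its list at which it passes under $c(K)$.*
2. *Some hospital has cutoff 0 in $K$.*
3. *A tentative match $(r,h)$ of $I$ is finalizable if and only if $x_{r,h}>a_h(I)$.*
4. *If no hospital other than $h$ has a vacancy in $I$, all tentative matches at $h$ are finalizable.*

*Proof.* Since the lists are complete and $n=mq$, everyone is matched in $K$. A hospital ends with its best $q$ proposers, so it rejects exactly those proposers who fail. This gives statements 1 and 3.

When the last hospital to fill receives its $q$th proposal, all $n$ residents are held and the run ends. That hospital has rejected nobody, which gives statement 2. In statement 4, either everyone is already held, or $h$ is the last hospital to fill in every continuation. ∎

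We generate the hospitals' lists in $J$ from independent uniform scores. Asymptotic notation refers to $n\to\infty$ and is uniform in $m$, the stage and the hospital. We assume that $n$ is sufficiently large. "With high probability" means with probability $1-o(1)$.

## 3 The extremal cutoff sequence

Let $f_j(P)=jP/(1-P)$ for $0\le P<1$. We shall see in Section 4 that the cutoffs of every completion of a stage, listed in any order, nearly satisfy

$$c_{j+1}+\dots+c_m\ \ge\ f_j(c_1\cdots c_j).$$

In this section, we study the sequence that makes these inequalities tight and show that it is extremal.

### 3.1 The recursion and its limit

For $a\in(0,1)$, we define $\gamma_j,p_j,\tau_j$ as functions of $a$. Put $\gamma_1=p_1=a$. Given $p_j$, put $\tau_j=f_j(p_j)$, let $\gamma_{j+1}$ be the root $\gamma\in(0,1)$ of

$$(1-\gamma)(1+\tau_j-p_j\gamma)=1,\tag{1}$$

and put $p_{j+1}=p_j\gamma_{j+1}$. The root exists and is unique, since the left side decreases strictly from $1+\tau_j$ to 0 on $[0,1]$. Equivalently,

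$$\frac{\gamma_{j+1}}{1-\gamma_{j+1}}=\tau_j-p_{j+1}.\tag{2}$$

**Proposition 2.** *The following hold for $j\ge1$.*

1. *$\tau_j=\gamma_{j+1}+\tau_{j+1}$.*
2. *$\gamma_j$ and $p_j$ are continuous and strictly increasing in $a$, and $p_j$ maps $(0,1)$ onto itself.*
3. *$\gamma_{j+1}>\gamma_{j+2}$.*
4. *$p_j/2\le\gamma_{j+1}\le2jp_j$.*

*Proof.* Write $p=p_j$, $\gamma=\gamma_{j+1}$ and $U=j+\tau_j$, so that $(1-p)U=j$ and $pU=\tau_j$. By (1),

$$(1-p\gamma)(U+1-\gamma)-(1-p)U=(1-\gamma)(1+pU-p\gamma)=1.$$

Hence $(1-p_{j+1})(j+1+\tau_j-\gamma)=j+1$, which is statement 1.

For fixed $\gamma\in(0,1)$, the quantity $\tau_j-p\gamma=p(j/(1-p)-\gamma)$ increases continuously and strictly from 0 to $\infty$ with $p$. So the root of (1) increases continuously and strictly from 0 to 1. Statement 2 follows by induction.

Statement 3 follows from (2), because

$$(\tau_j-p_{j+1})-(\tau_{j+1}-p_{j+2})=\gamma_{j+1}-p_{j+1}+p_{j+2}>0.$$

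Finally, $\gamma_{j+1}\le\min(1,\tau_j)\le2jp$. At the point $p/2$, the left side of (1) is at least

$$\Bigl(1-\frac p2\Bigr)\Bigl(\frac1{1-p}-\frac{p^2}2\Bigr)\ge\Bigl(1-\frac p2\Bigr)(1+p)\ge1,$$

so the root is at least $p/2$. ∎

**Lemma 1.** *The limit $\Lambda(a)=\lim_{j\to\infty}2^{-j}\ln(1/p_j(a))$ exists and satisfies*

$$\bigl|\ln(1/p_j(a))-2^j\Lambda(a)\bigr|\le\ln(2j+2)\qquad(j\ge1).\tag{3}$$

*The function $\Lambda$ is a continuous, strictly decreasing bijection from $(0,1)$ to $(0,\infty)$. With $D=1/(1-a)$, we have $\log_2(1/\Lambda(a))=D+O(\ln D)$ as $a\to1$.*

*Proof.* Let $y_j=\ln(1/p_j)$. Proposition 2(4) gives $|y_{j+1}-2y_j|\le\ln(2j)$. Therefore $2^{-j}y_j$ converges uniformly in $a$. By concavity of the logarithm,

$$|y_j-2^j\Lambda|\le\sum_{i\ge j}2^{j-i-1}\ln(2i)\le\ln(2j+2).$$

In particular, $\Lambda$ is continuous and non-increasing, and $\Lambda(a)\to\infty$ as $a\to0$.

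We have $\tau_1=D-1$. Since $p_{j+1}\le\tau_{j+1}/(j+1)\le\tau_j/2$, equation (2) gives $\gamma_{j+1}\ge\tau_j/(2+\tau_j)$. The concave function $\Psi(\tau)=\tau+2\ln\tau$ therefore satisfies

$$\Psi(\tau_j)-\Psi(\tau_{j+1})\ge\gamma_{j+1}(1+2/\tau_j)\ge1.$$

It follows that $2\ln\tau_j\le D+2\ln D-j$. For $j=\lceil D+2\ln D+6\rceil$ we obtain $p_j\le\tau_j/j\le e^{-3}/j$, and (3) gives $2^j\Lambda\ge3-\ln4>1$. In particular, $\Lambda$ is positive.

In the other direction, let $D\ge2$ and $j=\lfloor D\rfloor-1$. Then $\tau_j\ge D-j\ge1$, so $p_j\ge1/(j+1)$, and (3) gives $2^j\Lambda\le2\ln(2D)$. The two bounds prove the estimate as $a\to1$.

It remains to prove strict monotonicity. Let $a<a'$ and $w_j=y_j(a)-y_j(a')$. This sequence is positive and increasing, by Proposition 2(2). Since $\Lambda>0$, we have $jp_j\to0$ at both points. Thus (2) gives $\gamma_{j+1}\sim jp_j$ at both points as $j\to\infty$. Hence $w_{j+1}-2w_j\to0$, and $w_j$ grows exponentially. If $\Lambda(a)=\Lambda(a')$, then (3) would give $w_j\le2\ln(2j+2)$, a contradiction. ∎

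We can now define the limit curve:

$$\Phi(t)=1-\Lambda^{-1}(2^{1-t})\qquad(t\in\mathbb R).$$

It is continuous and strictly decreasing. By (3) with $j=1$, the value $1-\Phi(t)$ is within a factor 4 of $\exp(-2^{2-t})$. By the last statement of Lemma 1, $1/\Phi(t)=t+O(\ln t)$ as $t\to\infty$.

### 3.2 Comparison with other sequences

For a sequence $b\in[0,1)^d$, write $P_j(b)=b_1\cdots b_j$. For $1\le j<d$, define its *surplus*

$$e_j(b)=b_{j+1}+\dots+b_d-f_j(P_j(b)).$$

**Lemma 2.** *Let $b\in[0,1)^d$ and $b'\in(0,1)^d$. Suppose that $b_2\ge\dots\ge b_d$, that $b_1\ge b_1'$, and that $e_j(b)\ge e_j(b')$ for all $j<d$. Then $P_d(b)\ge P_d(b')$.*

*Proof.* Suppose not, and let $i<d$ be the last index with $P_i(b)\ge P_i(b')$. Let $k\ge i$ be the last index with $b_k>0$. By the choice of $i$,

$$\ell_j=\sum_{l=i+1}^j\ln(b_l'/b_l)>0\qquad(i<j\le k).$$

If $k>i$, the inequality $z-1\ge\ln z$ and summation by parts give

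$$\sum_{l=i+1}^k(b_l'-b_l)\ge\sum_{l=i+1}^kb_l\ln\frac{b_l'}{b_l}=b_k\ell_k+\sum_{j=i+1}^{k-1}(b_j-b_{j+1})\ell_j>0.$$

Each index $l>k$ has $b_l'>0=b_l$. So in every case $\sum_{l>i}b_l'>\sum_{l>i}b_l$. Also $f_i(P_i(b'))\le f_i(P_i(b))$. Thus $e_i(b')>e_i(b)$, a contradiction. ∎

**Lemma 3.** *Let $d\ge3$, $\sigma>0$, $a\in(0,1)$ and $p=p_{d-1}(a)$.*

1. *Suppose $2\sigma\le p\le1/(2d)$. If $b\in[0,1)^d$ has $b_1\ge a$, $b_2\ge\dots\ge b_d$, and all surpluses at least $-\sigma$, then $P_d(b)\ge p^2/2$.*
2. *Suppose $2dp+\sigma\le\sqrt{p/2}$. If $b\in(0,1)^d$ has $b_1\le a$ and all surpluses at most $\sigma$, then $P_d(b)\le p(2dp+\sigma)$.*

*Proof.* In both cases $p\le1/2$, so $p\le\tau_{d-1}<2dp$. Consider

$$b^{\pm}=(\gamma_1,\dots,\gamma_{d-1},\ \tau_{d-1}\pm\sigma).$$

By Proposition 2(1), every surplus of $b^\pm$ equals $\pm\sigma$.

In case 1, the last entry of $b^-$ lies in $[p/2,1)$. Lemma 2 gives $P_d(b)\ge P_d(b^-)\ge p^2/2$.

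In case 2, Proposition 2(4) gives $\gamma_{d-1}^2\ge\gamma_{d-1}p_{d-2}/2=p/2$. Hence $\tau_{d-1}+\sigma\le\gamma_{d-1}$. By Proposition 2(3), $b^+$ is non-increasing from its second entry on. Lemma 2 gives $P_d(b)\le P_d(b^+)\le p(2dp+\sigma)$. ∎

## 4 Finalizable matches in random stages

In this section, we estimate $a_h(I)$ from both sides. Randomness is used only in Lemma 4. The remaining arguments are deterministic and therefore cover all stages at once.

### 4.1 Counting residents

Put

$$\Delta=2\sqrt{mn\ln n},\qquad\delta=\Delta/q,\qquad\theta=3m^2\delta=6m^{7/2}\sqrt{\ln n/n}\le n^{-0.46}.$$

Let $\varphi(r)$ be the first choice of $r$. For $c\in[0,1]^H$, call $r$ *displaced* if it fails at $\varphi(r)$. For non-empty $S\subseteq H$, write

$$P(S)=\prod_{g\in S}c_g,\qquad T(S)=\sum_{g\notin S}c_g.$$

Let $A_S(c)$ count the residents who pass at some hospital of $S$ and who either have their first choice in $S$ or are displaced. Summing over first choices, its expectation for fixed $c$ is

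$$\alpha_S(c)=q\,(1-P(S))\,(|S|+T(S)).$$

**Lemma 4.** *With high probability, $J$ satisfies the following conditions.*

**R1:** *For every $c$, each of these counts is within $\Delta$ of the stated expectation:*

- *$A_S(c)$ for each $S$, with expectation $\alpha_S(c)$;*
- *the number of displaced residents, with expectation $q\sum_gc_g$;*
- *for each $h$, the number of residents who have first choice $h$, or are displaced and have second choice $h$, with expectation $q+qT(\{h\})/(m-1)$.*

**R2:** *For every $h$ and every axis-parallel box $Q\subseteq[0,1]^H$, at least $q\operatorname{vol}(Q)/2-25m\ln n$ residents have first choice $h$ and score vector in $Q$.*

**R3:** *Let $s=1-1/\ln n$. For every $c$ and every $S$ of size 3 or $m-1$, at most $m^3n(\ln n)^{|S|+1}P(S)^s$ residents fail at all hospitals of $S$.*

*Proof.* Consider the grid of mesh $n^{-2}$. At its points, R1 concerns at most $n^{3m}$ binomial counts. By Hoeffding's inequality, each deviates by more than $\sqrt{2mn\ln n}$ with probability at most $2n^{-4m}$. With probability at least $1-m/n$, no grid interval contains three scores of one hospital. Rounding $c$ to the grid then changes each count by at most $2m$ and each expectation by at most $m/n$. This proves R1.

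There are at most $n^{5m}$ pairs of a hospital and a grid box. If such a pair has expected count $\mu\ge48m\ln n$, the Chernoff bound shows that its count is below $\mu/2$ with probability at most $e^{-\mu/8}\le n^{-6m}$. So with high probability every pair has count at least $\mu/2-24m\ln n$. Every box contains a possibly empty grid box whose volume is smaller by at most $2m/n^2$. This proves R2.

A uniform score $x$ has $\mathbb E\,x^{-s}=\ln n$. By Markov's inequality, for each $k\in\{3,m-1\}$,

$$\sum_{|S|=k}\ \sum_{r\in R}\ \prod_{g\in S}x_{r,g}^{-s}\le m^3n(\ln n)^{k+1}$$

with probability at least $1-1/\ln n$. A resident who fails throughout $S$ contributes at least $P(S)^{-s}$. This proves R3. ∎

From now on we assume R1–R3. Let $B$ be the set of residents rejected by their first choices in $J$.

**Lemma 5.** *Every cutoff of $J$ is at most $m\delta$, and $|B|\le m\Delta\le n^{0.52}$. In every stage the following hold.*

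1. *Each $r\notin B$ lists only $\varphi(r)$ and is tentatively matched to it. In particular, $u_h\le n^{0.52}$.*
2. *For every $h$ and $y\in[0,1]$, the numbers of tentative matches at $h$ with score at most $y$ and with score above $y$ are within $\theta q$ of $qy$ and $q(1-y)$, respectively.*

*Proof.* Let $c=c(J)$, and choose $h$ with $c_h=0$. Every resident in the third count of R1 is matched to $h$. Hence $qT(\{h\})/(m-1)\le\Delta$, that is, $\sum_gc_g\le(m-1)\delta$. The second count gives $|B|\le m\Delta$.

A rejection in a stage is also a rejection in $J$, so statement 1 follows from resident-minimality. Thus the residents tentatively matched to a hospital differ from those who rank it first only by members of $B$. For statement 2, apply the first two counts of R1 to the vector with entry $y$ at $h$ and 0 elsewhere. The total error is at most $(m+1)\Delta\le\theta q$. ∎

Given an ordering $h_1,\dots,h_m$ of $H$, the *common-order completion* of a stage appends the missing hospitals to each list in this order.

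**Lemma 6.** *Let $K$ be a completion of a stage and $c=c(K)$. For every non-empty $S\subseteq H$,*

$$1-P(S)\ge\frac1{2m},\qquad T(S)\ge f_{|S|}(P(S))-2m\delta.\tag{4}$$

*If $K$ is the common-order completion for $h_1,\dots,h_m$ and $S=\{h_1,\dots,h_j\}$, then also*

$$T(S)\le f_j(P(S))+\theta.\tag{5}$$

*Proof.* Each of the $q|S|$ residents matched in $S$ is counted by $A_S(c)$. By R1,

$$(1-P(S))(|S|+T(S))\ge|S|-\delta.$$

Since $|S|+T(S)\le m$ and $\delta\le1/2$, we get $1-P(S)\ge1/(2m)$. Dividing by $1-P(S)$ gives (4).

For (5), consider a resident $r\notin B$ counted by $A_S(c)$. If $\varphi(r)\in S$, its first $j$ entries in $K$ form $S$. Otherwise it fails at its first entry, and its next $j$ entries form $S$. In both cases it is matched in $S$. Hence $A_S(c)\le qj+m\Delta$, and

$$(1-P(S))(j+T(S))\le j+(m+1)\delta.$$

Divide by $1-P(S)$ and use $2m(m+1)\delta\le\theta$. ∎

### 4.2 The highest attainable cutoff

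Fix a stage $I$ and an exposed hospital $h$, and write $a_h=a_h(I)$. We first bound the cutoff of $h$ in every completion.

**Lemma 7.** *Let $p=15m^{7/2}\sqrt{u_h\ln n/n}$. Then $p\le n^{-0.2}$ and $a_h<p_{m-2}^{-1}(p)$.*

*Proof.* From $1\le u_h\le n^{0.52}$ we get $2\theta\le p\le n^{-0.2}$. Let $a=p_{m-2}^{-1}(p)$, and suppose that a completion $K$ has $c_h\ge a$.

Put $h_1=h$ and list the other hospitals as $h_2,\dots,h_m$ in non-increasing order of cutoff. By Proposition 1, $c_{h_m}=0$. So by (4), all surpluses of $b=(c_{h_1},\dots,c_{h_{m-1}})$ are at least $-\theta$. Lemma 3(1) gives

$$P_{m-1}(b)\ge p^2/2.\tag{6}$$

Consider the residents who have first choice $h$, have $m\delta<x_{r,h}\le c_h$, and fail at $h_2,\dots,h_{m-1}$. These conditions on scores define a box of volume at least $P_{m-1}(b)/2$, because $c_h\ge a\ge p\ge2m\delta$.

By Lemma 5, these residents lie outside $B$ and are held by $h$ in $I$. In $K$ they are matched to $h_m$. Since $h_m$ rejects nobody, they all take seats that were vacant in $I$. Their number is therefore at most $u_h$. By R2,

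$$qP_{m-1}(b)/4-25m\ln n\le u_h.$$

This gives $P_{m-1}(b)\le104\,m^2u_h\ln n/n$, contradicting (6). ∎

We next construct a completion that nearly attains this bound.

**Lemma 8.** *We have $a_h>0$, and the following hold.*

1. *If $m\le\sqrt{\ln n}$, then $p_{m-2}(a_h)\ge\sqrt{u_h/n}\,(\ln n)^{-3m}$.*
2. *If $m\ge7$, then $p_{m-5}(a_h)\ge n^{-0.2}$.*

*Proof.* Choose an ordering in which $h_1=h$ and $h_m$ has at least $u_h/m$ vacancies. Let $K$ be the common-order completion, let $c=c(K)$, and write $P_j=c_{h_1}\cdots c_{h_j}$.

Hospital $h_m$ has rejected nobody in $I$. By resident-minimality, it is listed in $I$ only by the residents it holds. Everyone else ranks it last in $K$. Since it fills in $K$, at least $\lceil u_h/m\rceil\ge1$ residents fail at all of $h_1,\dots,h_{m-1}$. In particular, these $m-1$ cutoffs are positive.

For $3\le d\le m-1$, inequality (5) shows that all surpluses of $(c_{h_1},\dots,c_{h_d})$ are at most $\theta$. If $n^{-0.8}\le p\le n^{-0.1}$, then $2mp+\theta\le\sqrt{p/2}$. For such $d$ and $p$, Lemma 3(2) and $a_h\ge c_h$ give

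$$P_d>p(2mp+\theta)\quad\Longrightarrow\quad p_{d-1}(a_h)>p.\tag{7}$$

Suppose $m\le\sqrt{\ln n}$. By R3,

$$P_{m-1}^{\,s}\ge w:=\frac{u_h}{m^4n(\ln n)^m}.$$

Since $w\ge n^{-2}$, we have $w^{1/s}\ge e^{-3}w$. Hence $P_{m-1}\ge(u_h/n)(\ln n)^{-2m}$. Take $p=\sqrt{u_h/n}\,(\ln n)^{-3m}$, which lies in the required range. Using $u_h\ge1$ and $m\ge4$,

$$2mp+\theta\le\sqrt{u_h/n}\,\bigl(2m+6m^{7/2}\sqrt{\ln n}\bigr)<\sqrt{u_h/n}\,(\ln n)^m.$$

Thus (7) applies with $d=m-1$ and proves statement 1.

Suppose $m\ge7$. Some resident fails at $h_{m-3},h_{m-2},h_{m-1}$. By R3, the product of these three cutoffs is at least $n^{-1.05}$, so one of them is at least $n^{-0.35}$. For $S=\{h_1,\dots,h_{m-4}\}$, inequalities (4) and (5) give

$$n^{-0.35}\le T(S)\le2m^2P_{m-4}+\theta.$$

Hence $P_{m-4}\ge n^{-0.38}$. Now (7) applies with $d=m-4$ and $p=n^{-0.2}$. ∎

### 4.3 The number of finalizable matches

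Inserting Lemmas 7 and 8 into (3), we obtain

$$2^{m-1}\Lambda(a_h)=\begin{cases}\ln(n/u_h)+O(m\ln\ln n)&\text{if }m\le\sqrt{\ln n},\\ \Theta(\ln n)&\text{if }m>\sqrt{\ln n}.\end{cases}\tag{8}$$

Since $m\ge4$, this implies $2\Lambda(a_h)\le(1/4+o(1))\ln n$. By (3) with $j=1$ and by (4), every exposed hospital therefore satisfies

$$n^{-0.3}\le a_h\le1-\frac1{2m}.\tag{9}$$

**Theorem 1.** *Let $4\le m\le n^{1/100}$. With high probability, in every stage, every exposed hospital $h$ has*

$$(1+o(1))\,\Phi(t_h)\,q$$

*finalizable matches, where $t_h=m-\log_2\ln(n/u_h)$. In particular, a stage with an unmatched resident has $n-o(n)$ finalizable matches if $m-L\to-\infty$, and $o(n)$ if $m-L\to+\infty$.*

*Proof.* By Proposition 1(3) and Lemma 5, the number of finalizable matches at $h$ is within $\theta q$ of $q(1-a_h)$. By (9) and $m\theta=o(1)$, it is $(1+o(1))q(1-a_h)$.

By definition, $1-a_h=\Phi(t')$ for $t'=m-\log_2(2^{m-1}\Lambda(a_h))$. Lemma 5 gives $0.48\ln n\le\ln(n/u_h)\le\ln n$, so

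$$m-L\le t_h\le m-L+2.\tag{10}$$

If $m\le\sqrt{\ln n}$, then (8) gives $t'=t_h+o(1)$. Otherwise $t'=t_h+O(1)$ and $t_h\to\infty$. The function $\Phi$ is continuous and positive, tends to 1 at $-\infty$, and is asymptotic to $1/t$ at $+\infty$. So in both cases $\Phi(t')=(1+o(1))\Phi(t_h)$, uniformly.

The last statement follows from (10) and Proposition 1(4), since at most one hospital is not exposed. ∎

**Theorem 2.** *Fix $m\ge4$. With high probability, in every stage with $u\ge1$ unmatched residents, the number of non-finalizable tentative matches is within a factor $(\ln n)^{O(1)}$ of*

$$n\,(u/n)^{2^{2-m}}.$$

*Proof.* By Lemma 5 and (9), an exposed hospital has $(1+o(1))qa_h$ non-finalizable matches. By (8) and (3) with $j=1$,

$$\ln(1/a_h)=2^{2-m}\ln(n/u_h)+O(\ln\ln n).$$

There are $u$ vacancies in total, so $u/2\le\max_hu_h\le u$. Summing over the exposed hospitals proves the theorem. ∎

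The next proposition shows that these lower bounds on the number of non-finalizable matches depend on resident-minimality.

**Proposition 3.** *For a stage $I$, form $I^+$ by appending the true second choice to the list of every resident held by its first choice. Then $I^+$ has the same tentative matches as $I$, and $I$ is its resident-minimal truncation. With high probability, for every $I$, at most $2n^{0.54}$ of these matches are non-finalizable in $I^+$.*

*Proof.* DA does not use the new entries, which gives the first statement. Consider a completion of $I^+$ and a hospital $h$ with cutoff 0. Every resident outside $B$ has its true second choice in this completion. So all residents outside $B$ in the third count of R1 are matched to $h$, and

$$qT(\{h\})/(m-1)\le(m+1)\Delta.$$

Every cutoff is therefore at most $\theta$. By Lemma 5, each hospital has at most $2\theta q$ tentative matches of score at most $\theta$. ∎

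## 5 Sufficient conditions for finalizability

In this section, we compute the size of the maximal safe set and determine how much can be gained over it.

### 5.1 Safe sets

We recall the definition from [9, Section 5], for complete hospital lists. Let $M$ be a set of tentative matches. A resident is *relevant* to $h$ unless $M$ matches it to another hospital. The set $M$ is *safe* if, for every $(r,h)\in M$, fewer than $q$ residents relevant to $h$ precede $r$ in the list of $h$.

Tamaki proves that every match in a safe set is finalizable. He also proves that there is a maximal safe set, computable in polynomial time, that contains all safe sets.

**Theorem 3.** *Let $4\le m\le n^{1/100}$. With high probability, in every stage with an unmatched resident, the maximal safe set has $(1+o(1))q/(m-1)$ matches at each hospital.*

*Proof.* For the lower bound, put $y=1-(1-\theta)/(m-1)$ and $c=(y,\dots,y)$. Let $M$ consist of the tentative matches with score above $y$, and let $(r,h)\in M$. Every resident outside $B$ who is relevant to $h$ and precedes $r$ is counted by $A_{\{h\}}(c)$. Hence the number of relevant predecessors of $r$ is at most

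$$q(1-y)(1+(m-1)y)+(m+1)\Delta\le q(1-\theta/2)+(m+1)\Delta<q.$$

So $M$ is safe. By Lemma 5, it has $(1+o(1))q/(m-1)$ matches at each hospital.

For the upper bound, let $M^*$ be the maximal safe set. Let $c_g$ now denote the lowest score of a match of $M^*$ at $g$. Choose $h$ with $z=c_h$ minimal, and put $T=\sum_{g\ne h}c_g$.

Take the residents counted by $A_{\{h\}}(c)$. Discard those in $B$ and the $m$ residents whose scores define $c$. Each remaining resident is either held by $h$ or unmatched in $M^*$, so it is relevant to $h$. It also precedes the lowest resident of $M^*$ at $h$. Safety gives $A_{\{h\}}(c)<q+m\Delta+m$, and R1 gives

$$(1-z)(1+T)\le1+\theta.\tag{11}$$

Some hospital $g$ is exposed. The matches of $M^*$ are finalizable, so $c_g>a_g\ge n^{-0.3}$ by (9). Since $c_h$ is minimal, $T\ge n^{-0.3}$. Then (11) forces $z\ge n^{-0.3}/2$.

We also have $T\ge(m-1)z$. Substituting this into (11) gives $z\bigl((m-1)(1-z)-1\bigr)\le\theta$. Therefore

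$$(m-1)(1-z)\le1+2\theta n^{0.3}=1+o(1).$$

Every match of $M^*$ has score at least $z$, so Lemma 5 gives the upper bound. ∎

**Corollary 1.** *Let $4\le m\le n^{1/100}$. With high probability, in every stage with an unmatched resident, the number of finalizable matches is at most $(1+o(1))L$ times the size of the maximal safe set. If $m/L\to\infty$, that set contains a $1-o(1)$ fraction of the finalizable matches at each exposed hospital.*

*Proof.* By Theorems 1 and 3, the ratio at an exposed hospital is $(1+o(1))(m-1)\Phi(t_h)$. The function $t\Phi(t)$ is bounded above, so (10) gives

$$(m-1)\Phi(t_h)\le(L+t_h)\Phi(t_h)\le L+O(1).$$

A hospital that is not exposed contributes at most $q$ matches, which is at most $1+o(1)$ times the size of the maximal safe set. This proves the first statement. If $m/L\to\infty$, then $\Phi(t_h)\sim1/m$, which proves the second. ∎

### 5.2 A polynomial-time condition that attains the bound

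Suppose $4\le m\le L-2\log_2L$. The following test applies to any instance as in Section 2 whose residents' lists are non-empty.

1. Give the resident in position $i$ of the list of $h$ the score $z_{r,h}=1-i/(n+1)$. Let $A_S^z$ denote $A_S$ computed with these scores.
2. Put $N=\lceil n^{1/m}\rceil$. Check that $A^z_S(c)\le\alpha_S(c)+n/N$ for every non-empty $S$ and every $c\in\{0,1/N,\dots,1\}^H$.
3. If all checks succeed, output the tentative matches with $z_{r,h}>1/\ln n$. Otherwise output nothing.

**Theorem 4.** *For sufficiently large $n$ and $4\le m\le L-2\log_2L$, the test runs in polynomial time and outputs only finalizable matches on every such instance. With high probability, it outputs $n-o(n)$ matches on every stage of $J$.*

*Proof.* There are at most $2^m(N+1)^m\le6^mn$ checks, and $6^m$ is polylogarithmic in $n$.

Suppose all checks succeed. Rounding any $c$ to the grid changes $A^z_S(c)$ by at most $2mn/N$. It changes $\alpha_S(c)$ by at most $mn/N$, since $\alpha_S$ is $n$-Lipschitz in each coordinate. Thus, for all $c$ and $S$,

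$$A_S^z(c)\le\alpha_S(c)+\delta'q,\qquad\text{where }\delta'=4m^2/N.$$

The proof of (4) uses only an inequality of this form. So the cutoffs of every completion, measured in the scores $z$, satisfy

$$T(S)\ge f_{|S|}(P(S))-\sigma,\qquad\text{where }\sigma=8m^3/N.\tag{12}$$

Define $a$ by $p_{m-2}(a)=2\sqrt\sigma$, and suppose that a completion has $c_h\ge a$. Order the hospitals as in Lemma 7 and let $S=H\setminus\{h_m\}$. Lemma 3(1) gives $P(S)\ge2\sigma$. But $T(S)=0$, so (12) gives $P(S)\le\sigma$. This contradiction shows that every cutoff of every completion is below $a$.

By (3) and the bound on $m$,

$$2\Lambda(a)\ge2^{3-m}\Bigl(\frac{\ln n}{2m}-O(\ln m)\Bigr)\ge\frac{\ln n}{m2^m}\ge L.$$

By (3) with $j=1$, we get $a\le4e^{-L}\le1/\ln n$. Hence every match in the output is finalizable.

For the random instance $J$, Hoeffding's inequality gives $|z_{r,h}-x_{r,h}|\le\Delta/n$ for all $r$ and $h$, with high probability. For any $c$, let $\tilde c_h$ be the largest $x_{r,h}$ with $z_{r,h}\le c_h$, or 0 if there is none. Then $|\tilde c_h-c_h|\le2\Delta/n$, and R1 gives

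$$A_S^z(c)=A_S(\tilde c)\le\alpha_S(c)+(2m+1)\Delta\le\alpha_S(c)+n/N.$$

The last step uses $n/N\ge n^{3/4}/2$. The checks depend only on the hospitals' lists and the first choices, so they succeed on every stage. The output has at least $n-|B|-m(n+1)/\ln n=n-o(n)$ matches. ∎

If in addition $m=(1-o(1))L$, then on stages with an unmatched resident the test finds $(1-o(1))L$ times as many matches as the maximal safe set. The factor in Corollary 1 is therefore best possible, even for polynomial-time conditions.

## 6 Future work

Theorem 4 stops $2\log_2L$ hospitals short of the threshold. We do not know whether a polynomial-time sufficient condition attains the curve $\Phi$ when $m-L$ is bounded.

Our proofs use large quotas, equally popular hospitals and independent lists. Markets with bounded quotas remain outside their scope. It would also be useful to know how the exponent $1-2^{2-m}$ changes when the hospitals' scores share a common component, as they do when supervisors rank students partly by grades.

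## References

1. I. Ashlagi, Y. Kanoria, J. D. Leshno. Unbalanced random matching markets: the stark effect of competition. *Journal of Political Economy* 125(1), 69–98, 2017.
2. Y. Azar, A. Z. Broder, A. R. Karlin, E. Upfal. Balanced allocations. *SIAM Journal on Computing* 29(1), 180–200, 1999.
3. E. M. Azevedo, J. D. Leshno. A supply and demand framework for two-sided matching markets. *Journal of Political Economy* 124(5), 1235–1268, 2016.
4. D. P. Dubhashi, A. Panconesi. *Concentration of Measure for the Analysis of Randomized Algorithms*. Cambridge University Press, 2009. (Source for the Chernoff and Hoeffding bounds.)
5. D. Gale, L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly* 69(1), 9–15, 1962.
6. G. Haeringer, V. Iehlé. Two-sided matching with (almost) one-sided preferences. *American Economic Journal: Microeconomics* 11(3), 155–190, 2019.
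7. A. W. Marshall, I. Olkin, B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.
8. B. Rastegari, A. Condon, N. Immorlica, R. Irving, K. Leyton-Brown. Reasoning about optimal stable matchings under partial information. In *Proceedings of the 15th ACM Conference on Economics and Computation*, 2014.
9. H. Tamaki. Finalizing tentative matches from truncated preference lists. arXiv:1605.04381, 2016.
10. L. B. Wilson. An analysis of the stable marriage assignment algorithm. *BIT* 12, 569–575, 1972.
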